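\documentclass[draftcls,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\setR}{\mathcal{R}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\herm}{\mathrm{H}}
\newcommand{\normzero}[1]{\lVert#1\rVert_0}
\newcommand{\normone}[1]{\lVert#1\rVert_1}
\newcommand{\norminf}[1]{\lVert#1\rVert_\infty}

\begin{document}

\title{A Short Proof of the Recovery Guarantees\\ for Signals with Low Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
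\maketitle

\begin{abstract}
Studer showed that orthogonal matching pursuit (OMP) recovers a sparse signal, and finds the largest entries of an arbitrary signal, if the unselected part of the signal has a small $\ell_1$-to-$\ell_\infty$ ratio in every iteration. The existing arguments estimate inner products of projected atoms by means of eigenvalue bounds. In this report, we derive both guarantees from one application of the triangle inequality to the \emph{coefficient error}, followed by one summation. The proof uses no projection matrix, matrix inverse, or eigenvalue. It gives (i) the guarantee for sparse signals with the same constants and (ii) the guarantee for arbitrary signals under a slightly weaker decay condition.
\end{abstract}

\section{Introduction}

We revisit the analysis of orthogonal matching pursuit (OMP) for measurements $\vy=\bA\vx$ of a signal $\vx\in\CC^N$. Throughout, $\bA\in\CC^{M\times N}$ is a dictionary, which means that its columns (or atoms) have unit $\ell_2$-norm. Our goal is a simple proof of the two OMP guarantees that form the main result of Studer's report~\cite{studer}.\footnote{We use the statements and numbering of the revised version of~\cite{studer}, which corrects the OMP analysis of the 2015 manuscript.}

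\subsection{Contributions and Outline}

Classical OMP guarantees count the non-zero entries of $\vx$~\cite{tropp}. Those of~\cite{studer} replace this count by the following quantity.

\begin{defi}[$\delta$-Density~\cite{studer}]
The $\delta$-density of a vector $\vx\neq\mathbf{0}$ is $\delta(\vx)=\normone{\vx}/\norminf{\vx}$, and $\delta(\mathbf{0})=0$.
\end{defi}

The difficulty in analyzing OMP lies in the least-squares step, which changes the correlation of the residual with every atom. The arguments in~\cite{studer,HDS16} control this change by bounding the effect of an orthogonal projection on each pair of atoms. We leave the atoms as they are and bound a single number, the $\ell_1$-norm of the coefficient error.

Section~\ref{sec:error} states this bound and its consequence for the next selected atom. Section~\ref{sec:recovery} deduces Theorems~12 and~13 of~\cite{studer}, the latter in a stronger form, and compares our argument with earlier ones. Section~\ref{sec:conclusion} concludes. The complete proof is contained in Appendices~\ref{app:lemma} and~\ref{app:theorems} and invokes no result from the literature.

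\subsection{Notation}

We write $\va_i$ for the $i$th column of $\bA$ and $(\cdot)^\herm$ for the conjugate transpose. The support of $\vx$ is $\setX=\{i:x_i\neq0\}$, and its size is $\normzero{\vx}=|\setX|$. For an index set $\setS$, the vector $\vx_\setS$ and the matrix $\bA_\setS$ consist of the entries and columns indexed by $\setS$. A vector with no entries has norm zero.

\section{Properties of the Least-Squares Error}
\label{sec:error}

We need two definitions.

\begin{defi}[Dictionary Coherence]
The coherence of $\bA$ is $\mu=\max_{i\neq j}|\va_i^\herm\va_j|\leq1$. As in the OMP guarantees of~\cite{studer}, we assume $\mu\neq0$. We abbreviate
\begin{align}
\kappa=1+\frac{1}{\mu} \qquad\text{and}\qquad \theta=\frac{1-\mu}{1+\mu}\in[0,1).
\end{align}
\end{defi}

\begin{defi}[Least-Squares Estimate]\label{def:ls}
A least-squares estimate on $\setS\subseteq\{1,\ldots,N\}$ is a vector $\xh\in\CC^N$ that vanishes outside $\setS$ and whose residual $\vr=\vy-\bA\xh$ satisfies the normal equations $\va_i^\herm\vr=0$ for all $i\in\setS$.
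\end{defi}

The following lemma is our only auxiliary result; it is proved in Appendix~\ref{app:lemma}.

\begin{lem}[Error and Selection Bounds]\label{lem:main}
Let $\vy=\bA\vx$, let $\setS$ be an index set with $|\setS|<\kappa$, and let $\setR$ be its complement. Every least-squares estimate $\xh$ on $\setS$ satisfies
\begin{align}\label{eq:error}
\normone{\vx-\xh}\leq\frac{\kappa\,\normone{\vx_\setR}}{\kappa-|\setS|}.
\end{align}
Furthermore, if $\vr$ is its residual and $k$ maximizes $|\va_i^\herm\vr|$ over $i\in\setR$, then
\begin{align}\label{eq:selection}
\norminf{\vx_\setR}-\theta|x_k|\leq\frac{2\,\normone{\vx_\setR}}{\kappa-|\setS|}.
\end{align}
\end{lem}

The idea is that an atom orthogonal to the residual can carry at most a fraction $1/\kappa$ of the $\ell_1$-norm of the error $\vx-\xh$. At least a fraction $1-|\setS|/\kappa$ therefore lies on $\setR$, where the error equals the signal. This is~\eqref{eq:error}. The same $\ell_1$-norm limits the interference between the remaining atoms, which gives~\eqref{eq:selection}.

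The lemma also settles uniqueness. For $\vx=\mathbf{0}$, the bound~\eqref{eq:error} shows that no non-zero kernel vector of $\bA$ is supported on $\setS$. Hence, $\bA_\setS$ has full column rank whenever $|\setS|<\kappa$, and Definition~\ref{def:ls} then agrees with the pseudo-inverse formula used in~\cite{studer}.

\section{Recovery of Signals with Low \texorpdfstring{$\delta$}{delta}-Density}
\label{sec:recovery}

We now apply Lemma~\ref{lem:main} to OMP, first for sparse signals and then for arbitrary ones.

\subsection{Orthogonal Matching Pursuit (OMP)}

OMP~\cite{pati} starts from $\setS^{(0)}=\varnothing$ and $\vr^{(0)}=\vy$. Let $\setR^{(t)}$ denote the complement of $\setS^{(t)}$. In iteration $t=1,\ldots,t_{\max}$, the algorithm picks
\begin{align}\label{eq:rule}
k^{(t)}\in\operatorname*{arg\,max}_{i\in\setR^{(t-1)}}\,|\va_i^\herm\vr^{(t-1)}|,
\end{align}
sets $\setS^{(t)}=\setS^{(t-1)}\cup\{k^{(t)}\}$, and computes a least-squares estimate $\xh^{(t)}$ on $\setS^{(t)}$ with residual $\vr^{(t)}$. Exact recovery means $\xh^{(t_{\max})}=\vx$. Our statements hold for every way of breaking ties in~\eqref{eq:rule}.

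\subsection{Recovery Guarantees}

The first guarantee is~\cite[Thm.~12]{studer}; we prove it in Appendix~\ref{app:A}.

\begin{thm}[Recovery of Strictly-Sparse Signals]\label{thm:A}
Let $\vx\neq\mathbf{0}$ and $t_{\max}=\normzero{\vx}$. Assume that
\begin{align}\label{eq:condA}
\delta\big(\vx_{\setX\setminus\setS^{(t-1)}}\big)<\tfrac12\big(1+1/\mu-(t-1)\big)
\end{align}
for $t=1,\ldots,t_{\max}$. Then every selected index lies in $\setX$, the final set $\setS^{(t_{\max})}$ equals $\setX$, and recovery is exact.
\end{thm}

The second guarantee involves the gap below the largest unselected magnitude $m_1^{(t)}=\norminf{\vx_{\setR^{(t-1)}}}$. Let $m_2^{(t)}$ be the largest of the values $|x_i|$, $i\in\setR^{(t-1)}$, that lie strictly below $m_1^{(t)}$, or zero if there is none. For $t\leq\normzero{\vx}$, we have $m_1^{(t)}>0$ and set $\rho^{(t)}=m_2^{(t)}/m_1^{(t)}\in[0,1)$. The proof of the next result is in Appendix~\ref{app:B}.

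\begin{thm}[Identification of the Largest Entries]\label{thm:B}
Let $\vx\neq\mathbf{0}$ and $1\leq t_{\max}\leq\normzero{\vx}$. Assume that
\begin{align}\label{eq:condB}
\delta\big(\vx_{\setR^{(t-1)}}\big)<\tfrac12\big(1+1/\mu-(t-1)\big)\Big(1-\frac{1-\mu}{1+\mu}\,\rho^{(t)}\Big)
\end{align}
for $t=1,\ldots,t_{\max}$. Then, for each such $t$, we have $|x_{k^{(t)}}|=m_1^{(t)}$, and $\setS^{(t)}$ consists of the positions of $t$ largest-magnitude entries of $\vx$. If $t_{\max}=\normzero{\vx}$, then recovery is exact.
\end{thm}

Theorem~13 of~\cite{studer} reaches the same conclusions under the additional assumption $t_{\max}<1+1/\mu$ and with
\begin{align}\label{eq:condBold}
\delta\big(\vx_{\setR^{(t-1)}}\big)<\tfrac12\big(1+1/\mu-(t-1)\big)\Big(1-\frac{\rho^{(t)}}{1+\mu}\Big)
\end{align}
in place of~\eqref{eq:condB}. Since $(1-\mu)\rho^{(t)}\leq\rho^{(t)}$, these hypotheses imply~\eqref{eq:condB}. Theorem~\ref{thm:B} therefore contains that result.

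\subsection{Discussion}

\subsubsection{What Becomes Simpler}
The proof in~\cite[App.~D]{studer} writes the residual with the projector $\mathbf{I}-\bA_\setS(\bA_\setS^\herm\bA_\setS)^{-1}\bA_\setS^\herm$ and splits each correlation into direct and projected terms. Its central step is the estimate
\begin{align}\label{eq:old}
\big|\va_i^\herm\bA_\setS(\bA_\setS^\herm\bA_\setS)^{-1}\bA_\setS^\herm\va_j\big|\leq\frac{\mu^2|\setS|}{1-\mu(|\setS|-1)},\qquad i,j\notin\setS,
\end{align}
which comes from Ger\v{s}gorin's disc theorem and the Cauchy--Schwarz inequality. The terms are then recombined into one lower bound and two upper bounds, one for each theorem. Our proof needs neither the splitting nor any estimate of the form~\eqref{eq:old}. The least-squares step enters only through $\va_i^\herm\vr=0$, and the single two-sided inequality~\eqref{eq:sandwich} handles the selected atoms, the best remaining atom, and its competitors. Both theorems are read off from~\eqref{eq:selection} without an induction hypothesis, because Lemma~\ref{lem:main} does not require the earlier selections to be correct.

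\subsubsection{The Decay-Gap Condition}
Sharpening~\eqref{eq:condBold} is listed as future work in~\cite[Sec.~V]{studer}, and~\eqref{eq:condB} is a modest step in this direction. For example, let $\mu=1/4$, $t_{\max}=1$, and $\vx=(1,1/2,1/8,0,\ldots,0)$. Then $\delta(\vx)=13/8$, while the right-hand sides of~\eqref{eq:condBold} and~\eqref{eq:condB} are $3/2$ and $7/4$, so only the latter condition holds. The gain comes from keeping the term $-\mu|e_i|$ in~\eqref{eq:triangle} for the upper bound; the corresponding term could also be kept in the original proof. We do not claim that~\eqref{eq:condB} is optimal.

\subsubsection{Measurement Noise}
Let $\vy=\bA\vx+\vn$ with $\norminf{\bA^\herm\vn}\leq\varepsilon$. Lemma~\ref{lem:main} then holds with $\normone{\vx_\setR}+\varepsilon/\mu$ in place of $\normone{\vx_\setR}$. Consequently, the claims about the selected indices in Theorems~\ref{thm:A} and~\ref{thm:B} remain true once $\varepsilon/(\mu m_1^{(t)})$ is added to the left-hand sides of~\eqref{eq:condA} and~\eqref{eq:condB}. Appendix~\ref{app:noise} gives the details.

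\subsection{Related Results}

Apart from~\cite{studer}, the closest work is that of Herzet, Dr\'emeau, and Soussen~\cite{HDS16}, who obtained coherence-based guarantees for decaying signals in the real case. For OMP with a sparse signal and no noise, the one-step condition in~\cite[Lem.~4]{HDS16} reduces to~\eqref{eq:condA} when $t\leq1/\mu$, so it provides a second route to Theorem~\ref{thm:A}. That lemma rests on three preceding lemmas on the norms and inner products of projected atoms, whose basic estimates are imported from Herzet \emph{et al.}~\cite{HSIG13}. These estimates play the role of~\eqref{eq:old}, and our argument avoids them as well. The analysis in~\cite{HDS16} also allows for noise and covers orthogonal least squares, an algorithm that we do not treat.

Short proofs are known for the classical condition $\normzero{\vx}<\kappa/2$ of Tropp~\cite{tropp}; see Wang and Shim~\cite{WS11} and Foucart and Rauhut~\cite[Sec.~5.3]{FR13}. The textbook argument expands the residual in the original atoms, as we do. It treats the coefficients as an arbitrary vector supported on $\setX$, however, and so loses the information about the decay of $\vx$. Livshitz~\cite[Lem.~1--3]{livshitz} combines coherence with the orthogonality of the residual to bound the updates of previously selected coefficients. His bounds are in the maximum norm and are stated for at most $1/(10\mu)$ iterations. More recently, Makurin \emph{et al.}~\cite[Thm.~1.2]{MMRT26} proved that OMP finds all large coefficients of a noisy sparse signal, under a condition on the dictionary and the support that does not involve decay.

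Finally, the main device of our proof is borrowed from the analysis of $\ell_1$-norm minimization. Gribonval and Nielsen~\cite{GN03} bound each entry of a kernel vector by $1/\kappa$ times its $\ell_1$-norm and sum over a support set; see also Donoho and Elad~\cite{DE03}. The underlying estimate~\eqref{eq:triangle} is standard and is also behind the kernel result in~\cite[Lem.~6 and Thm.~7]{studer}. Our contribution is to apply this device to the least-squares error. That error is generally not a kernel vector, but it satisfies the kernel equations $\va_i^\herm\bA(\vx-\xh)=0$ for $i\in\setS$, and these are the only ones the summation needs. We are not aware of an earlier proof of either guarantee along these lines.

\section{Conclusions}
\label{sec:conclusion}

We have shown that both density-based OMP guarantees of~\cite{studer} follow from the normal equations and the triangle inequality, applied to the coefficient error. The argument loses nothing in the constants, slightly relaxes the decay-gap condition, and accommodates bounded noise. It does not determine the best possible dependence on $\rho^{(t)}$ in~\eqref{eq:condB}, which we leave open.

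\appendices

\section{Proof of Lemma~\ref{lem:main}}
\label{app:lemma}

Let $\ve=\vx-\xh$ and $\eta=\normone{\ve}/\kappa=\mu\normone{\ve}/(1+\mu)$. Since $\vr=\bA\ve$ and the atoms have unit norm, every index $i$ satisfies
\begin{align}\label{eq:triangle}
|\va_i^\herm\vr-e_i|=\Big|\sum_{j\neq i}\va_i^\herm\va_j\,e_j\Big|\leq\mu\normone{\ve}-\mu|e_i|.
\end{align}
Thus, $|\va_i^\herm\vr|$ differs from $|e_i|$ by at most the right-hand side. Dividing by $1+\mu$ gives
\begin{align}\label{eq:sandwich}
|e_i|-\eta\;\leq\;\frac{|\va_i^\herm\vr|}{1+\mu}\;\leq\;\theta|e_i|+\eta.
\end{align}
For $i\in\setS$, the middle term is zero, so $|e_i|\leq\eta$. For $i\in\setR$, we have $e_i=x_i$. Summing over all indices yields
\begin{align}\label{eq:sum}
\kappa\eta\leq|\setS|\,\eta+\normone{\vx_\setR},\qquad\text{i.e.,}\qquad \eta\leq\frac{\normone{\vx_\setR}}{\kappa-|\setS|},
\end{align}
which proves~\eqref{eq:error}. For every $i\in\setR$, we have $|\va_i^\herm\vr|\leq|\va_k^\herm\vr|$, so~\eqref{eq:sandwich} gives $|x_i|-\eta\leq\theta|x_k|+\eta$. Hence, $\norminf{\vx_\setR}-\theta|x_k|\leq2\eta$, and~\eqref{eq:selection} follows from~\eqref{eq:sum}. \hfill$\square$

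\section{Proofs of Theorem~\ref{thm:A} and Theorem~\ref{thm:B}}
\label{app:theorems}

\subsection{Preliminaries}

Fix $t\leq t_{\max}$ and write $\setS=\setS^{(t-1)}$, $\setR=\setR^{(t-1)}$, and $k=k^{(t)}$. Since $|\setS|=t-1<\normzero{\vx}$, the vector $\vx_\setR$ is non-zero, and $\delta(\vx_{\setX\setminus\setS})=\delta(\vx_\setR)\geq1$. The last factor in~\eqref{eq:condB} lies in $(0,1]$, so each of~\eqref{eq:condA} and~\eqref{eq:condB} forces $\kappa-(t-1)>2$. In particular, $t<\kappa$, and Lemma~\ref{lem:main} applies to both $\setS^{(t-1)}$ and $\setS^{(t)}$. Dividing~\eqref{eq:selection} by $m_1^{(t)}=\norminf{\vx_\setR}$ and rearranging, we obtain
\begin{align}\label{eq:master}
\delta(\vx_\setR)\geq\tfrac12\big(\kappa-(t-1)\big)\Big(1-\theta\,\frac{|x_k|}{m_1^{(t)}}\Big).
\end{align}

\subsection{Proof of Theorem~\ref{thm:A}}
\label{app:A}

If $x_k=0$, then~\eqref{eq:master} contradicts~\eqref{eq:condA}. Hence, each of the $\normzero{\vx}$ iterations selects a new element of $\setX$, and $\setS^{(t_{\max})}=\setX$. For this set, the right-hand side of~\eqref{eq:error} is zero, so $\xh^{(t_{\max})}=\vx$. \hfill$\square$

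\subsection{Proof of Theorem~\ref{thm:B}}
\label{app:B}

If $|x_k|<m_1^{(t)}$, then $|x_k|/m_1^{(t)}\leq\rho^{(t)}$, and~\eqref{eq:master} contradicts~\eqref{eq:condB}. Hence, each iteration selects a largest remaining entry, so $\setS^{(t)}$ indexes $t$ largest entries of $\vx$. If $t_{\max}=\normzero{\vx}$, then $\setS^{(t_{\max})}=\setX$, and~\eqref{eq:error} again gives $\xh^{(t_{\max})}=\vx$. \hfill$\square$

\section{Extension to Noisy Measurements}
\label{app:noise}

With noise, we have $\vr=\bA\ve+\vn$, so the upper bound on $|\va_i^\herm\vr-e_i|$ in~\eqref{eq:triangle} grows by $\varepsilon$. Hence,~\eqref{eq:sandwich} holds with $\eta=(\normone{\ve}+\varepsilon/\mu)/\kappa$, and the summation in~\eqref{eq:sum} becomes $\kappa\eta\leq|\setS|\,\eta+\normone{\vx_\setR}+\varepsilon/\mu$. We still have $\normone{\ve}\leq\kappa\eta$ and $\norminf{\vx_\setR}-\theta|x_k|\leq2\eta$, which proves the modified lemma. The left-hand side of~\eqref{eq:master} becomes $\delta(\vx_\setR)+\varepsilon/(\mu m_1^{(t)})$, and the two contradictions in Appendix~\ref{app:theorems} follow as before. \hfill$\square$

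\end{document}
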